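# The Statistical Rate of Lipschitz Learning: Kernel Order and the Density Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz learning extends labels to \(n\) unlabeled points by solving the infinity Laplace equation on a graph of bandwidth \(h\). We ask how fast it converges when the points are drawn independently from a density bounded above and below on a convex body in \(\mathbb R^d\), \(d\ge2\). The best published rate for general Lipschitz labels is \(n^{-1/(9d)}\), up to logarithms. We determine the worst-case error at every bandwidth above the connectivity scale. Up to logarithms it is \(h+(nh^d)^{-1/(d-1+2/\gamma)}\), where \(\gamma\) is the order of the maximum of \(t\,k(t)\) for the kernel \(k\). At the best bandwidth the rate is \(n^{-1/(2d+1)}\) for unweighted graphs, \(n^{-1/(2d)}\) for Gaussian weights and \(n^{-1/(2d-1)}\) for inverse-distance weights. None of these exponents can be improved. At the connectivity scale, where uniform data give a polynomial rate, a fixed smooth density already forces logarithmically slow convergence.

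## 1 Introduction

Graph-based semi-supervised learning joins nearby data points and spreads the known labels along the edges. Lipschitz learning (Kyng et al., 2015) gives each unlabeled vertex the value at which its steepest ascent and steepest descent are equal. It remains informative when the number of labels is fixed and the sample grows. Its limit is the absolutely minimizing Lipschitz extension (AMLE) of the labels, which does not depend on the sampling density (Calder, 2019).

The speed of this convergence has remained open. Bungert, Calder and Roith (2023) prove bounds that give \(n^{-1/(9d)}\) for random samples, up to logarithms, and \(n^{-1/(5d)}\) when the gradient of the limit is bounded away from zero. Bungert, Calder and Roith (2024) obtain the first rate at the connectivity scale for uniform data. They do not expect it to be optimal, and they ask how much is lost in passing from graph distances to solutions (their Remark 2.5). They also propose an extension to nonuniform densities and general kernels (their Section 2.5).

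We prove four things. (i) Graph paths that are longer than straight segments by a relative amount \(\eta\) cause an error of about \(\sqrt\eta\) at most, with no assumption on the gradient (Theorem 3.1). (ii) In a random sample \(\eta\) is of order \(\alpha^2\), for an angle \(\alpha\) set by the degree and the kernel (Proposition 3.2). (iii) An error of order \(\alpha\) does occur for random samples, even when the limit is smooth (Theorem 4.1). The square root is therefore necessary, and the rate follows (Corollary 5.1). (iv) The polynomial rate at the connectivity scale does not extend to nonuniform densities (Proposition 4.2). Proofs are in supplement S1.

**Related work.** *Rates.* Smart (2010) treats unweighted grids. Li and Salgado (2022) obtain at best the power \(1/4\) of the mesh size for a two-scale scheme for the same equation. These and the two papers of Bungert, Calder and Roith give upper bounds. We know of no matching lower bound for random samples.

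*Comparison arguments.* The convexity of ball maxima in the radius goes back to Crandall, Evans and Gariepy (2001). Armstrong and Smart (2010) compare solutions through their ball maxima, and Bungert, Calder and Roith (2023) brought this method to graphs. Gaining strictness by a change of the dependent variable is classical (Jensen, 1993; Barles and Busca, 2001). We use a finite-difference form of the fact that a convex rescaling adds curvature along the gradient, also stated by Yueksel (2026, Proposition 2.1). Crandall, Gunnarsson and Wang (2007) treat regions of small slope separately. We do so for each dyadic range of slopes, with a different radius for each.

*Graph distances.* Díaz et al. (2016) estimate hop counts in planar random geometric graphs, and Arias-Castro and Le Gouic (2019) estimate Euclidean path lengths. Periodic isotropic metrics can have non-Riemannian limits (Acerbi and Buttazzo, 1984). Our lower bound produces a similar effect through the sampling density.

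## 2 Lipschitz Learning on a Random Sample

Let \(\Omega\subset\mathbb R^d\), \(d\ge2\), be compact and convex with nonempty interior. Let \(O\subset\Omega\) be closed and nonempty, and let \(g:\Omega\to\mathbb R\) be 1-Lipschitz. The AMLE \(u\) is the continuous function that equals \(g\) on \(O\) and satisfies \(\operatorname{Lip}(u;\overline U)=\operatorname{Lip}(u;\partial U)\) for every open \(U\subset\Omega\setminus O\), in the relative topology of \(\Omega\). It exists and is unique (Peres et al., 2009).

A *kernel* is a nonincreasing function \(k:(0,1]\to(0,\infty)\), scaled so that \(t\,k(t)\) has maximum \(1\), attained at \(t_0\). It has *order* \(\gamma\in[1,\infty)\) if, for some positive constants,
\[
c|t-t_0|^\gamma\le 1-t\,k(t)\le C|t-t_0|^\gamma\qquad(0<t\le1).
\]
The kernel \(k(t)=1/t\) has order \(\gamma=\infty\), with \(t_0=1\) and \(2/\gamma=0\). We consider only kernels that have an order.

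Draw \(n\) points independently from a density \(p\ge p_->0\) on \(\Omega\). The vertex set \(V\) consists of these samples and a finite labeled set \(O_n\subset\Omega\) within Hausdorff distance \(h\) of \(O\). The set \(O_n\) may contain samples and may depend on them. Vertices with \(0<|x-y|\le h\) are joined by an edge of length
\[
\ell(x,y)=\frac{h}{k(|x-y|/h)},\qquad |x-y|\le\ell(x,y)\le\frac h{k(1)} .
\]
Write \(d_G\) for the shortest-path distance. *Lipschitz learning* returns the function \(v\) with \(v=g\) on \(O_n\) and
\[
\max_{y\sim x}\frac{v(y)-v(x)}{\ell(x,y)}+\min_{y\sim x}\frac{v(y)-v(x)}{\ell(x,y)}=0\qquad(x\in V\setminus O_n).
\tag{2.1}
\]
It exists and is unique on a connected graph (Kyng et al., 2015). Its error is \(\mathrm{err}=\max_V|v-u|\).

Put
\[
m=d-1+\frac2\gamma,\qquad \alpha=(nh^d)^{-1/m}.
\]
To interpret \(\alpha\), consider edges that point within angle \(\alpha\) of a given direction and whose Euclidean length is within about \(h\alpha^{2/\gamma}\) of \(t_0h\). Such an edge wastes a fraction \(O(\alpha^2)\) of its length. Its possible endpoints fill a volume of order \(h^d\alpha^m=1/n\).

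Throughout, \(n\) is large and \(h\) is *admissible*, meaning \(K(\log n/n)^{1/d}\le h\le1\) for a large constant \(K=K(\Omega,k,p_-)\). Then \(\alpha\to0\) uniformly in \(h\).

## 3 Path Excess Bounds the Error

For a vertex \(z\) and a point \(x\in\Omega\) at distance \(r=|x-z|\), call a vertex \(z'\) an *\(\eta\)-advance* from \(z\) toward \(x\) if
\[
t:=r-|z'-x|\in[r/8,\,r/2]\qquad\text{and}\qquad d_G(z,z')\le(1+\eta)t .
\]
Call \(V\) *dense* if every point of \(\Omega\) is within \(t_0h/10\) of a vertex.

**Theorem 3.1 (from paths to solutions).** *Let \(V\) be dense, \(0<\eta\le1/2\) and \(r_0\ge3h/k(1)\). Suppose that every unlabeled vertex has an \(\eta\)-advance toward every point of \(\Omega\) at distance at least \(r_0\). Then*
\[
\mathrm{err}\le C(\Omega,k)\Big(r_0+\sqrt{\eta\log(1/\eta)}\Big).
\]
*If \(\limsup_{y\to x}|u(y)-u(x)|/|y-x|\ge s_0>0\) at every \(x\notin O\), the logarithm can be dropped, with a constant that also depends on \(s_0\).*

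An advance need not end at a prescribed point. The rounding of graph distances to whole edges therefore does not enter \(\eta\).

**Proposition 3.2 (excess in a random sample).** *Fix a convex body \(\Omega'\subset\Omega\), on which \(K\) may depend, and let \(\mu=\min(1,\inf_{\Omega'}p)\). With probability at least \(1-n^{-2}\), the samples are dense, and every sample in \(\Omega'\) has an \(\eta\)-advance toward every point of \(\Omega'\) at distance at least \(h\log^6n\), where*
\[
\eta=C(\Omega',k)\,\mu^{-2/m}\alpha^2 .
\]
*The advance is itself a sample in \(\Omega'\).*

Taking \(\Omega'=\Omega\) and applying Theorem 3.1 gives the upper bound.

**Theorem 3.3 (upper bound).** *With probability at least \(1-n^{-2}\), simultaneously for all \(O\), \(g\) and \(O_n\),*
\[
\mathrm{err}\le C(\Omega,k,p_-)\Big(h\log^6n+\alpha\sqrt{\log(1/\alpha)}\Big).
\]
*The factor \(\sqrt{\log(1/\alpha)}\) can be dropped under the slope condition of Theorem 3.1.*

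## 4 The Density Barrier

In this section and the next, \(\Omega=[1,2]\times[0,1]^{d-1}\), and \(p_-\) is any fixed positive number below a threshold that depends only on \(d\) and \(k\).

**Theorem 4.1 (density barrier).** *Let \(O\) be the set where \((x_1,x_2)\) lies on the boundary of \([1,2]\times[0,1]\), and let \(g=\arctan(x_2/x_1)\). For every admissible \(h\le\alpha/\log^6n\) there is a density with \(p_-\le p\le3\) such that, with probability at least \(1-1/n\),*
\[
\mathrm{err}\ge\alpha\qquad\text{for every choice of }O_n .
\]

Here \(u=g\) is smooth with slope bounded below, so Theorem 3.3 shows that the error has exact order \(\alpha\). The gradient lines of \(u\) are circles. The density alternates between high and low values on thin rings about a center displaced by a multiple of \(\alpha\). Graph paths are cheap along the dense rings and pay to cross the sparse ones, and this shifts the solution by the order of the displacement.

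**Proposition 4.2 (a fixed smooth density).** *There are a \(C^\infty\) density with \(p_-\le p\le3\) and two labeled points \(O_n=O\), all independent of \(n\), such that \(\mathrm{err}\ge\alpha^2\) with probability at least \(1-1/n\) for every admissible \(h\le\alpha^2/\log^6n\).*

At \(h=K(\log n/n)^{1/d}\) this lower bound has order \((\log n)^{-2/m}\). The limit forgets the density, but graphs of logarithmic degree forget it only at a logarithmic speed.

**Proposition 4.3 (bandwidth barrier).** *Let \(O=\{x_1=3/2\}\cup\{x_1=2\}\) and \(g=(x_1-3/2)_+\). If \(V\) is dense and \(O_n\) lies within \(h/10\) of \(O\), then \(\mathrm{err}\ge k(1)h/100\).*

## 5 The Minimax Rate

Label the samples that lie within \(h/10\) of \(O\). Let \(\mathcal R_n(h)\) be the supremum of the median of \(\mathrm{err}\) over all \(O\), all 1-Lipschitz \(g\) and all densities with \(p_-\le p\le3\). The error counts as infinite when \(v\) is undefined.

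**Corollary 5.1 (sharp exponents).** *For every admissible \(h\),*
\[
c\,(h+\alpha)\log^{-6}n\le\mathcal R_n(h)\le C\,(h+\alpha)\log^6n .
\]
*Hence \(\inf_h\mathcal R_n(h)\) equals \(n^{-1/(2d-1+2/\gamma)}\) up to a factor \(C\log^6n\).*

*Table 1: Worst-case rates at the best admissible bandwidth, up to logarithms. That bandwidth has the same order as the rate.*

| Weights | \(k(t)\), up to scale | \(\gamma\) | Rate |
|---|---|---|---|
| Unweighted or mildly singular | \(t^{-\beta}\), \(0\le\beta<1\) | 1 | \(n^{-1/(2d+1)}\) |
| Truncated Gaussian | \(e^{-t^2/(2s^2)}\), \(0<s\le1\) | 2 | \(n^{-1/(2d)}\) |
| Inverse distance | \(1/t\) | \(\infty\) | \(n^{-1/(2d-1)}\) |

## 6 Discussion

All kernels in Table 1 have the same continuum limit, yet their rates differ. A flatter maximum of \(t\,k(t)\) makes more edge lengths usable, so each vertex has more neighbors from which to choose a direction.

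**Limitations.** The rate is that of Lipschitz learning, and we make no claim about other estimators. The density in Theorem 4.1 depends on \(n\) and \(h\), oscillates rapidly, and needs a large but fixed ratio between its values. For uniform or smooth densities Theorem 3.3 applies but need not be sharp. The same is true for a fixed finite label set, since Theorem 4.1 and Proposition 4.3 place labels on hypersurfaces. We treat only convex domains and have not optimized the logarithms.

## 7 Conclusion

Over densities bounded above and below, the error of Lipschitz learning is the bandwidth plus the angular resolution of the graph, up to logarithms. Inverse-distance weights give the best exponent among the kernels considered. The exact exponent for uniform data remains open.

---

# Supplementary Material

## S1. Proofs and Derivations

### Notation and Elementary Facts

Let \(Y_1=\Omega\) with the Euclidean metric \(d_1\). Let \(Y_2\) be the metric graph in which each edge is a segment of length \(\ell\), with metric \(d_2=d_G\). Extend \(v\) linearly along edges. Both spaces are compact and geodesic, and \(d_1\le d_2\) on \(V\). Balls \(B_i(z,r)\) are closed, and "dist" is Euclidean.

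*Chains.* Call an edge *short* if its Euclidean length is at most \(t_0h\), so that \(\ell\le h\). If \(V\) is dense, two vertices at Euclidean distance \(R\) are joined by a chain of at most \(C(1+R/h)\) short edges that stays within \(h\) of the segment between them. To see this, subdivide the segment into pieces of length at most \(t_0h/2\) and move each division point to a nearest vertex.

*Steepest paths.* Suppose an edge at an unlabeled vertex has absolute slope \(s>0\). By (2.1), that vertex has an ascending and a descending edge of slope at least \(s\). Repeating this gives ascending and descending paths, with all slopes at least \(s\), that end in \(O_n\). So the \(d_2\)-Lipschitz constant of \(v\) is that of its labels, which is at most \(1\). Since \(u\) is also 1-Lipschitz, chains give
\[
|u(z)-v(z)|\le C(\operatorname{dist}(z,O)+h)\qquad(z\in V).
\tag{S1}
\]

*The explicit limits.* In Theorem 4.1 and Proposition 4.3 we have \(u=g\). Indeed, each \(x\notin O\) with \(\nabla g(x)\neq0\) lies on an arc or segment with ends in \(O\) along which \(g\) increases at the constant rate \(|\nabla g(x)|\). If \(x\) lies in an open \(U\subset\Omega\setminus O\), this curve meets \(\partial U\) on both sides of \(x\). Thus \(|\nabla g|\le\operatorname{Lip}(g;\partial U)\) on \(U\), and integration along segments gives the AMLE property.

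### Ball Maxima

Let \(f\) be \(\pm u\) on \(Y_1\) or \(\pm v\) on \(Y_2\). Let \(d_i\) be the corresponding metric and \(\Gamma\) the corresponding label set. Put \(f^r(z)=\max_{B_i(z,r)}f\).

We use *comparison with cones*: if \(U\) is open and disjoint from \(\Gamma\), \(z\notin U\) and \(a\ge0\), then \(f-a\,d_i(z,\cdot)\) attains its maximum over \(\overline U\) on \(\partial U\). For the AMLE this is known (Champion and De Pascale, 2007; Bungert, Calder and Roith, 2023, Section 4.1).

For \(\pm v\) it suffices by continuity to treat \(a>0\). Choose a maximizer \(x\) with the largest value of \(f\), and suppose \(x\in U\). From \(x\) toward \(z\), the function \(f\) falls at rate at least \(a\). By (2.1), or by linearity inside an edge, it rises at rate at least \(a\) in some direction. That direction contains maximizers with larger \(f\), a contradiction.

**Lemma S1.1 (ball maxima).** *The function \(s\mapsto f^s(z)\) is convex and nondecreasing on \([0,d_i(z,\Gamma))\). Suppose \(d_i(z,\Gamma)>2r\). Let \(q\) be its left derivative at \(r\), and let \(x\in B_i(z,r)\) attain \(f^r(z)\). If \(q>0\), then \(d_i(z,x)=r\) and*
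\[
f^t(x)\ge f^r(z)+tq\qquad(0\le t\le r).
\]

*Proof.* For \(r_1<r_2\), apply comparison on \(\{r_1<d_i(z,\cdot)<r_2\}\) with \(a=(f^{r_2}(z)-f^{r_1}(z))/(r_2-r_1)\). This gives \(f^s(z)\le f^{r_1}(z)+a(s-r_1)\) on \([r_1,r_2]\), which is convexity.

If \(q>0\), no smaller ball attains \(f^r(z)\), so \(d_i(z,x)=r\). Let \(x_\varepsilon\) lie on a geodesic from \(z\) to \(x\), at distance \(\varepsilon\) from \(x\). Then
\[
f^\varepsilon(x_\varepsilon)-f(x_\varepsilon)\ge f^r(z)-f^{r-\varepsilon}(z)=\varepsilon(q-o(1)).
\]
Convexity at \(x_\varepsilon\) gives \(f^t(x_\varepsilon)\ge f(x_\varepsilon)+t(q-o(1))\) for \(\varepsilon\le t\le r\). Since \(f^t(x_\varepsilon)\le f^{t+\varepsilon}(x)\), letting \(\varepsilon\to0\) proves the claim. ∎

### Proof of Theorem 3.1

*Outline.* We compare the error on vertices of slope above \(s/2\) with the error on vertices of slope above \(s\). A walk leads from the first set toward the second while increasing a sum of ball maxima. A convex rescaling pays for the excess length of each move.

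Let \(D=\operatorname{diam}\Omega\), and subtract a constant so that \(|u|,|v|\le D\). Take \((f_1,f_2)=(u,-v)\) or \((-u,v)\). It suffices to bound \(f_1+f_2\) from above. For \(0<\lambda\le1/(2D)\) put
\[
\psi(y)=y+\lambda y^2/2,\qquad F=\psi(f_1)+\psi(f_2)\ge f_1+f_2 .
\]
On \([-D,D]\) we have \(1/2\le\psi'\le3/2\).

Call a vertex \(z\) *\(s\)-steep* if \(|f_i(y)-f_i(z)|>sh\) for some \(i\) and some \(y\in B_i(z,h)\). Let \(S_s\) be the set of vertices that are \(s\)-steep or labeled, and let \(E(s)=\max_{S_s}F\). No vertex is 1-steep, so \(E(1)\le C(h+\lambda)\) by (S1). Following a chain from a vertex \(z\) until it first meets \(S_s\) gives
\[
F(z)\le E(s)+Cs\,(\operatorname{dist}(z,S_s)+h).
\tag{S2}
\]
We claim that
\[
E(s/2)\le E(s)+Csr\qquad\text{whenever } r\ge r_0\text{ and }\lambda sr\ge480\eta .
\tag{S3}
\]

Call \(z\) *far* if \(\operatorname{dist}(z,S_s)>10r\). Put
\[
T_i(z,\tau)=\psi(f_i^\tau(z)),\qquad \Phi(z)=T_1(z,r)+T_2(z,r)\ge F(z).
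\]
At vertices within \(r\) of a far vertex, both \(T_i(z,\cdot)\) are convex on \([0,2r]\). Let \(\sigma(z)\) be the larger of their left derivatives at \(r\).

*One move.* Let \(z\) be far with \(\sigma=\sigma(z)\ge s/12\), attained by the index \(i\). Let \(x\) and \(q\) be as in Lemma S1.1 for \(f_i\). Then \(\sigma=\psi'(f_i(x))q\), so \(q\ge2\sigma/3\).

There are a vertex \(z'\) and \(t\in[r/8,r/2]\) with
\[
d_i(z',x)=r-t,\qquad d_1(z,z')\le d_2(z,z')\le\bar t:=(1+\eta)t\le r .
\]
For \(i=1\) this is the hypothesis. For \(i=2\), take a vertex on a geodesic from \(z\) to \(x\), using that edges have length at most \(r/3\).

Since \(B_i(z',r)\supset B_i(x,t)\), Lemma S1.1 gives
\[
T_i(z',r)\ge\psi(f_i(x)+tq)\ge T_i(z,r)+t\sigma\big(1+\tfrac29\lambda t\sigma\big)>T_i(z,r)+\bar t\sigma .
\]
The last step uses \(\lambda t\sigma\ge\lambda sr/96\ge5\eta\). For the other index \(j\), inclusion of balls and convexity give
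\[
T_j(z',r)\ge T_j(z,r-\bar t)\ge T_j(z,r)-\bar t\sigma .
\]
Hence \(\Phi(z')>\Phi(z)\). Also \(T_i(z',r-\bar t)\le T_i(z,r)\), so convexity gives \(\sigma(z')\ge\sigma\).

*The walk.* Let \(z_0\in S_{s/2}\). If \(z_0\) is not far, (S2) gives \(F(z_0)\le E(s)+Csr\). Otherwise \(z_0\) is \((s/2)\)-steep, with a witness \(y\) for some \(f_i\), and
\[
f_i^{3h}(z_0)>f_i(z_0)+sh/2 .
\]
This is immediate if \(f_i(y)>f_i(z_0)\). In the other case convexity gives \(f_i^{3h}(z_0)\ge f_i^{2h}(y)\ge2f_i(z_0)-f_i(y)\). Since \(r\ge3h\), it follows that \(\sigma(z_0)\ge s/12\).

Repeat the move while the current vertex is far. Because \(\Phi\) increases strictly and \(V\) is finite, the walk stops, at a vertex \(z\) with \(9r<\operatorname{dist}(z,S_s)\le10r\).

No vertex within \(9r\) of \(z\) is \(s\)-steep. Chains therefore give \(|f_i(y)-f_i(z)|\le Csr\) for both \(i\) and all vertices \(y\) within \(r+h\) of \(z\). Each point of \(B_1(z,r)\) is within \(h\) of such a vertex, and each point of \(B_2(z,r)\) lies on an edge between two of them. Thus \(\Phi(z)\le F(z)+Csr\), and by (S2)
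\[
F(z_0)\le\Phi(z_0)\le\Phi(z)\le E(s)+Csr .
\]
This proves (S3).

*Summation.* Apply (S3) with \(s=2^{-j}\) and \(r=r_0+480\cdot2^j\eta/\lambda\) for \(0\le j<J\). This gives
\[
E(2^{-J})\le C(r_0+\lambda+J\eta/\lambda).
\]
By (S2), \(\max_VF\le E(2^{-J})+C2^{-J}\). Take \(J=\lceil\log_2(1/\eta)\rceil\) and \(\lambda=\sqrt{J\eta}\). If this \(\lambda\) exceeds \(1/(2D)\), the theorem follows from \(\mathrm{err}\le2D\).

Under the slope condition, take instead a fixed \(J\) with \(2^{-J}<s_0\). By convexity of the ball maxima of \(u\) and \(-u\), every vertex farther than \(2h\) from \(O\) is \(2^{-J}\)-steep. The remaining vertices are covered by (S1). ∎

### Greedy Walks

Put \(Z=(C_1\log n)^{1/m}\), with \(C_1\) large. Since \(m\ge1\), we have \(Z=O(\log n)\). Choose \(K\) so large that \(Z\alpha\le t_0/100\). For \(0<\zeta\le Z\) let
\[
I(\zeta)=t_0h\,\big[1-\tfrac14(\zeta\alpha)^{2/\gamma},\,1\big].
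\]
The identity \(\ell-|x-y|=\ell\,(1-t\,k(t))\), with \(t=|x-y|/h\), gives
\[
\ell(x,y)-|x-y|\le C\zeta^2\alpha^2h\qquad\text{if }|x-y|\in I(\zeta).
\tag{S4}
\]

A *steering rule* from \(z_0\) consists of an integer \(N\in[\frac14\log^6n,\,n]\), a real function \(\xi\), and closed sets \(R(x,\zeta)\subset\Omega\) that are increasing and right-continuous in \(\zeta\in(0,Z]\). Its walk is defined as follows: \(\zeta_j\) is the least \(\zeta\) for which \(R(z_{j-1},\zeta)\) contains a sample, and \(z_j\) is that sample. We require, at every \(x\) that can be reached in fewer than \(N\) steps,
\[
\operatorname{vol}R(x,\zeta)\ge \frac{c_0\zeta^m}n,\qquad
0.7\,t_0h\le\xi(y)-\xi(x)\le1.1\,t_0h\quad\text{for }y\in R(x,Z).
\tag{S5}
\]
Put \(\mu_j=\min(1,\inf_{R(z_{j-1},Z)}p)\).

**Lemma S1.2 (greedy walks).** *Fix, measurably, a steering rule for each \(z_0\) in a Borel set. If \(C_1\) is large in terms of \(c_0\), \(p_-\) and \(d\), the following holds with probability at least \(1-n^{-5d}\). From every sample in the set, the walk exists for \(N\) steps and*
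\[
\sum_{j\le N}\mu_j^{2/m}\zeta_j^2\le C(c_0,m)\,N .
\]

*Proof.* First fix \(z_0\) and replace the sample by a Poisson process of intensity \(np\). By (S5), \(R(z_j,Z)\) lies where \(\xi\ge\xi(z_j)+0.7t_0h\), while all earlier sets lie where \(\xi\le\xi(z_j)+0.4t_0h\). Given the process in the earlier sets, it is therefore still Poisson in the new set.

Each step fails to exist with conditional probability at most \(e^{-c_0p_-Z^m}=n^{-c_0p_-C_1}\). Put \(X_j=\mu_j^{2/m}\zeta_j^2\), with \(X_j=0\) once a step has failed. Then \(0\le X_j\le Z^2\), and
\[
\Pr(X_j>y\mid\text{past})\le e^{-c_0y^{m/2}} .
\]
The conditional means are thus bounded by a constant \(C'(c_0,m)\). By Azuma's inequality, \(\sum X_j>(C'+1)N\) has probability at most \(e^{-N/(2Z^4)}\le e^{-c\log^2n}\). For large \(C_1\), the total failure probability is at most \(n^{-5d-2}\).

Adding a point at \(z_0\) does not change the walk. By Mecke's formula, the expected number of points of the process from which the walk fails is at most \(n^{-5d-1}\). Finally condition on the process having exactly \(n\) points, an event of probability at least \(c/\sqrt n\). ∎

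### Proof of Proposition 3.2

A ball of radius \(t_0h/20\) centered in \(\Omega\) has probability at least \(cp_-h^d\). A union bound over a net shows that the samples are dense with probability at least \(1-n^{-3}\), for large \(K\).

Fix a target \(w\in\Omega'\). For \(x\in\Omega'\) with \(|x-w|\ge2h\), put
\[
R(x,\zeta)=\{y\in\Omega':\operatorname{dist}(y,[x,w])\le\zeta\alpha h,\ |y-x|\in I(\zeta)\},\qquad \xi(y)=-|y-w| .
\]

*Volume.* Let \(B_0\) be a fixed ball in \(\Omega'\), and let \(\varepsilon=\zeta\alpha h/\operatorname{diam}\Omega'\). The set \((1-\varepsilon)[x,w]+\varepsilon B_0\) lies in \(\Omega'\), within \(\zeta\alpha h\) of \([x,w]\). It contains a cylinder parallel to \([x,w]\) of radius \(c\zeta\alpha h\). Along each line of this cylinder, \(|y-x|\) is 1-Lipschitz and runs from at most \(t_0h/100\) to at least \(h\). Hence
\[
\operatorname{vol}R(x,\zeta)\ge c(\zeta\alpha h)^{d-1}|I(\zeta)|=c_0\zeta^m/n .
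\]

*Progress.* For \(y\in R(x,\zeta)\), the nearest point of \([x,w]\) is interior to the segment. Pythagoras' theorem gives
\[
0\le|y-x|-\big(\xi(y)-\xi(x)\big)\le(\zeta\alpha h)^2\Big(\frac1{|y-x|}+\frac1{|y-w|}\Big)\le\frac{3\zeta^2\alpha^2h}{t_0} .
\]
This proves the second part of (S5).

From a start \(z_0\) with \(r=|z_0-w|\ge0.9\,h\log^6n\), take \(N=\lfloor r/(3t_0h)\rfloor\) steps. The total progress \(t=\xi(z_N)-\xi(z_0)\) lies in \([r/5,r/3]\), so the walk stays at least \(2h\) from \(w\). By (S4) and Lemma S1.2,
\[
d_G(z_0,z_N)\le t+C\alpha^2h\sum_j\zeta_j^2\le t\,(1+C\mu^{-2/m}\alpha^2).
\]
Take a union bound over \(w\) in an \(\alpha^2h\)-net of \(\Omega'\), which has at most \(n^{3d}\) points. Replacing any target by a nearest net point changes \(r\) and \(t\) by at most \(2\alpha^2h\), which the constants absorb. ∎

### Paths Through Sparse Regions

From now on \(\Omega\) is the cube of Section 4. Constants \(c,C\) depend only on \(d\) and \(k\). Terms \(o(\cdot)\) may also depend on \(p_-\) and on the constants \(A,B\) below, and they are uniform in \(h\).

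We split each edge as \(|x-y|^2=a^2+b^2\) in one of two ways. In the *Cartesian* splitting, \(a=|x_1-y_1|\). In the *polar* splitting, \((\rho,\vartheta)\) are the polar coordinates of \((x_1,x_2+\lambda)\) for some \(\lambda\in[0,1]\), so that \(1\le\rho\le3\). With \(\bar x=(x_3,\dots,x_d)\),
\[
a=2\sqrt{\rho(x)\rho(y)}\,\sin\frac{|\vartheta(x)-\vartheta(y)|}2,\qquad b=\big|(\rho(x)-\rho(y),\ \bar x-\bar y)\big| .
\]
The *excess* of an edge is \(e=\ell-a\). It satisfies \(e\ge|x-y|-a\ge b^2/(2h)\).

**Lemma S1.3 (sparse regions are slow).** *Fix a splitting and \(A\ge1\). If \(p_-\) is small in terms of \(A\), \(d\) and \(k\), then with probability at least \(1-n^{-2}\) every self-avoiding path of samples in \(\{p\le p_-\}\) satisfies*
\[
\sum_{\text{edges}}\big(e-A\alpha b-A\alpha^2a\big)\ge-3\alpha^2h\log n .
\]

*Proof.* Let \(s=|x-y|\) and \(\chi(s)=s\,|s/h-t_0|^\gamma\), with \(\chi=0\) if \(\gamma=\infty\). The order condition gives \(\ell-s\ge c\chi(s)\). The function \(\chi\) is \(C\)-Lipschitz on \([0,h]\), so after decreasing \(c\) we have \(\ell-s\ge c\chi(a)-(s-a)/2\). Hence \(e\ge c\chi(a)+b^2/(4h)\), and
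\[
\omega(x,y):=\frac{e-A\alpha b-A\alpha^2a}{\alpha^2h}\ge\frac{c\chi(a)}{\alpha^2h}+\frac{b^2}{8\alpha^2h^2}-3A^2 .
\]

For fixed \(x\), use as coordinates for \(y\) the signed value of \(a\) and the vector in \(\mathbb R^{d-1}\) whose norm is \(b\). The Jacobian is bounded. Also
\[
\int_0^h\exp\Big(-\frac{c\chi(a)}{\alpha^2h}\Big)da\le Ch(\alpha^2+\alpha^{2/\gamma})\le Ch\alpha^{2/\gamma}.
\]
Therefore, for small \(p_-\),
\[
np_-\int_{y\in\Omega,\ |y-x|\le h}\exp(-\omega(x,y))\,dy\le Cnp_-\exp(3A^2)\,h\alpha^{2/\gamma}(\alpha h)^{d-1}=Cp_-\exp(3A^2)\le\tfrac12 .
\]
The expected sum of \(\exp(-\sum\omega)\) over the stated paths with \(j\) edges is thus at most \(n2^{-j}\). Sum over \(j\ge1\). By Markov's inequality, some term exceeds \(n^3\) with probability at most \(n^{-2}\). ∎

### Proof of Theorem 4.1

*Outline.* We show that travel along a dense ring is cheap and that radial travel has a cost linear in the displacement. These two facts force a test function, adapted to the displaced rings, to attain its maximum near \(O\). That is possible only if \(v\) exceeds \(u\) by at least \(\alpha\) somewhere.

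We choose \(B\) large, then \(A\) large, then \(p_-\) small. Put
\[
\lambda=B\alpha,\qquad r=\alpha,\qquad W=\alpha h\log^2n,
\]
and use the polar splitting with this \(\lambda\). The assumption on \(h\) gives \(W=o(\alpha^2)\) and \(h^2=o(\alpha^2)\). Also \(Z\alpha h\le W/2\).

The *channels* are the sets \(\{2jW\le\rho\le(2j+1)W\}\), \(j\in\mathbb Z\), and the rest of \(\Omega\) consists of *gaps*. Let \(p=p_-\) on the gaps, and let \(p\) take a single constant value on the channels. Their total volume tends to \(1/2\), so this value lies in \([1,3]\).

We work on the event that the samples are dense and that Lemmas S1.2 and S1.3 hold in the applications below. It has probability at least \(1-1/n\). Call a vertex *inner* if it is farther than \(5r\) from \(O\). A path of length at most \(r\) from an inner vertex uses only samples. If \(|\rho-\rho(z)|\le\Delta\) at both ends of an edge, and \(\Delta\) is small, then
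\[
a=\rho(z)\,|\vartheta(x)-\vartheta(y)|\,\big(1+O(\Delta+h^2)\big).
\tag{S6}
\]

**Step 1: travel along a channel.** *Every inner \(z\) has a vertex \(z'\) with*
\[
|\rho(z')-\rho(z)|\le2W,\quad t:=\rho(z)\big(\vartheta(z')-\vartheta(z)\big)\in[r/8,r/2],\quad d_G(z,z')\le(1+C\alpha^2)t .
\tag{S7}
\]

Let \(\rho_*\) be the middle radius of a channel with \(|\rho_*-\rho(z)|\le W\). Let \(\rho^\sharp(x)\) be the number closest to \(\rho_*\) among those within \(2Z\alpha h\) of \(\rho(x)\). Steer with \(\xi=\rho(z)\vartheta\), \(N=\lfloor r/(3t_0h)\rfloor\) and
\[
R(x,\zeta)=\big\{y\in\Omega:\ |(\rho(y)-\rho^\sharp(x),\ \bar y-\bar x)|\le\zeta\alpha h,\ \ \vartheta(y)\ge\vartheta(x),\ \ |y-x|\in I(\zeta)\big\}.
\]
The walk stays within \(r\) of \(z\), and each step has \(b\le3Z\alpha h\le0.03\,t_0h\). The allowed pairs \((\rho(y),\bar y)\) have measure at least \(c(\zeta\alpha h)^{d-1}\). For each pair the allowed angles have measure at least \(|I(\zeta)|/3\). This gives the volume bound in (S5), with \(c_0\) depending only on \(d\) and \(k\).

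The distances \(D_j=|\rho(z_j)-\rho_*|\) satisfy
\[
D_j\le\max(D_{j-1}-Z\alpha h,\ Z\alpha h),
\]
so they never exceed \(W\). Since \(a\in[0.74,1]\,t_0h\), (S6) gives the second part of (S5), and \(t\in[r/8,r/2]\) for \(z'=z_N\).

After at most \(\log^2n+2\) steps, \(\rho^\sharp=\rho_*\) and the sets \(R\) lie inside the channel. From then on \(\mu_j=1\) and \(b\le(\zeta_{j-1}+\zeta_j)\alpha h\). By (S4) and \(|x-y|-a\le b^2/|x-y|\), these later steps have \(e\le C(\zeta_{j-1}^2+\zeta_j^2)\alpha^2h\). The initial steps have total excess \(O(Z^2\alpha^2h\log^2n)=o(\alpha^2hN)\). Lemma S1.2 now gives \(\sum e\le C\alpha^2t\), and (S6) gives \(\sum a\le t(1+o(\alpha^2))\). This proves (S7), with \(C\) independent of \(A\), \(B\) and \(p_-\).

**Step 2: travel across the gaps.** *If \(z\) is inner and \(z'\) is a vertex with \(d_G(z,z')\le r\), then*
\[
\rho(z)\,|\vartheta(z')-\vartheta(z)|+\frac{A\alpha}8\,|\rho(z')-\rho(z)|\le d_G(z,z')+o(\alpha^3).
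\tag{S8}
\]

Every edge satisfies \(e\ge b^2/(2h)\ge A\alpha b-A^2\alpha^2h/2\). Consider a self-avoiding path of samples from \(x\) to \(y\) whose interior vertices lie in gaps. Use this inequality on its first and last edges, and Lemma S1.3 on the rest:
\[
\sum e\ge A\alpha|\rho(x)-\rho(y)|-(A^2+3\log n)\alpha^2h\ge A\alpha\big(|\rho(x)-\rho(y)|-W/2\big).
\tag{S9}
\]

Let \(H(\rho)\) be the measure of \([0,\rho]\setminus\bigcup_j[2jW,(2j+1)W]\). This function is 1-Lipschitz, and \(|H(\rho)-\rho/2|\le W\). It is constant on each channel and differs by at least \(W\) between channels.

Cut an arbitrary self-avoiding path of samples at its channel vertices. A piece with both ends in channels has excess at least \(A\alpha/2\) times its absolute change in \(H\). This follows from \(e\ge0\) if the change is zero, and from (S9) otherwise. The first and last pieces satisfy the same bound up to \(A\alpha W/2\) each. So a path from \(x\) to \(y\) has
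\[
\sum e\ge\frac{A\alpha}4|\rho(x)-\rho(y)|-2A\alpha W .
\]

Now take a shortest path from \(z\) to \(z'\), and let \(\Delta\) be the maximum of \(|\rho-\rho(z)|\) on its vertices. Apply the last bound to the initial part that reaches \(\Delta\), and apply (S6) to all edges:
\[
d_G(z,z')=\sum a+\sum e\ge\rho(z)|\vartheta(z')-\vartheta(z)|-Cr(\Delta+h^2)+\frac{A\alpha}4\Delta-2A\alpha W .
\]
Since \(r=\alpha\), this gives (S8) for \(A\ge8C\).

**Step 3: the test function.** Write \(\theta=u=\arctan(x_2/x_1)\) and \(\varrho=|(x_1,x_2)|\). Put
\[
G=\frac{\cos\theta}{\varrho}+\frac{\theta^2}8+c_1\theta-c_2\Big(\varrho-\frac32\Big)^2 .
\]
The arc \(\varrho=3/2\), \(0\le\theta\le\arcsin(2/3)\), meets the boundary of the square only at its ends. On it, \(G\) is strictly concave in \(\theta\). Choose \(c_1\) so that the two end values agree. Interior points of the arc then have a larger value. As \(c_2\to\infty\), \(\max_OG\) tends to the end value by compactness. We can thus fix absolute constants \(c_2,c_3>0\) with
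\[
\max_\Omega G\ge\max_OG+c_3 .
\]

Let \(\varphi(y)=y+\lambda(y^2/8+c_1y)\), let \(f=-v\) on \(Y_2\), and define on \(V\)
\[
\Psi=\varphi\Big(\vartheta+\frac r\rho\Big)-\lambda c_2\Big(\rho-\frac32\Big)^2,\qquad \Phi=\Psi+f^r .
\]
We have \(\vartheta=\theta+\lambda\cos\theta/\varrho+O(\lambda^2)\), \(\rho=\varrho+O(\lambda)\) and \(|f^r-f|\le r\). Since \(\lambda^2=o(\alpha)\),
\[
|\Phi-(u-v+\lambda G)|\le C\alpha .
\tag{S10}
\]

**Step 4: no inner vertex maximizes \(\Phi\).** Let \(z\) be inner. Put
\[
P=\frac{\varphi'(\vartheta(z)+r/\rho(z))}{\rho(z)}\in[1/4,2],
\]
and let \(q\in[0,1]\) be the left derivative of \(s\mapsto f^s(z)\) at \(r\). For a vertex \(z'\), put \(\tau=\rho(z)(\vartheta(z')-\vartheta(z))\). Since \(\varphi''=\lambda/4\), \(\rho\le3\) and \(|\partial_\rho\Psi|\le C\lambda\),
\[
\Psi(z')-\Psi(z)\ge P\tau+\frac{\lambda\tau^2}{72}-C\lambda\,|\rho(z')-\rho(z)| .
\tag{S11}
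\]

Suppose first that \(q\le P+\alpha^2\). Take \(z'\) from (S7), so that \(\tau=t\). Inclusion of balls and convexity give \(f^r(z')\ge f^r(z)-q\,d_G(z,z')\). With (S11) and \(\lambda W=o(\alpha^3)\),
\[
\Phi(z')-\Phi(z)\ge t\Big(\frac{\lambda t}{72}-C\alpha^2\Big)-o(\alpha^3).
\]
This is positive for large \(B\), because \(t\ge\alpha/8\) and \(\lambda t\ge B\alpha^2/8\).

Suppose next that \(q>P+\alpha^2\). Let \(x\) attain \(f^r(z)\). Take a vertex \(z'\) on a geodesic from \(z\) to \(x\) with \(t=d_G(z,z')\in[r/8,r/2]\). Lemma S1.1 gives \(f^r(z')\ge f^t(x)\ge f^r(z)+tq\). If \(A/B\) is large, then \(C\lambda\le PA\alpha/8\), so (S8) and (S11) give \(\Psi(z')-\Psi(z)\ge-Pt-o(\alpha^3)\). Hence
\[
\Phi(z')-\Phi(z)\ge t\alpha^2-o(\alpha^3)>0 .
\]

**Step 5: conclusion.** The maximum of \(\Phi\) is attained within \(5r\) of \(O\). By (S1) and (S10),
\[
\max_V\Phi\le\lambda\max_OG+C\alpha .
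\]
At a vertex \(z_*\) within \(h\) of a maximizer of \(G\), (S10) gives
\[
\Phi(z_*)\ge u(z_*)-v(z_*)+\lambda\max_\Omega G-C\alpha .
\]
Therefore \(v(z_*)-u(z_*)\ge(c_3B-C)\alpha\ge\alpha\) for large \(B\). ∎

### Proof of Proposition 4.2

Choose \(A\) large and then \(p_-\) small. Let \(p\) be smooth with \(p_-\le p\le3\), equal to \(p_-\) on \(\{x_1\le5/4\}\), and at least \(1\) on \(\Omega'=\{x_1\ge3/2\}\). Label the centers \(o_1,o_2\) of the faces \(x_1=1\) and \(x_1=2\) by \(g=x_1-1\).

Use the Cartesian splitting. A shortest path from \(o_1\) to \(o_2\) has \(\sum a\ge1\). It contains a path of samples in \(\{x_1\le5/4\}\) with \(\sum a\ge1/4-2h\). By Lemma S1.3 and \(e\ge0\),
\[
d_G(o_1,o_2)\ge1+A\alpha^2/5 .
\]

Let \(z\in\Omega'\) be a sample within \(h\) of the center of \(\Omega\). Apply Proposition 3.2 repeatedly in \(\Omega'\), where \(\mu=1\), to advance toward \(o_2\) until the distance falls below \(h\log^6n\le\alpha^2\). Finish with a chain. This gives \(d_G(z,o_2)\le1/2+C\alpha^2\).

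The Lipschitz constant of \(v\) is \(1/d_G(o_1,o_2)\), so
\[
v(z)\ge1-\frac{1/2+C\alpha^2}{1+A\alpha^2/5}\ge\frac12+\Big(\frac A{20}-C\Big)\alpha^2 .
\]
On the other hand \(u(z)\le|z-o_1|\le1/2+h\). The claim follows for large \(A\). ∎

### Proof of Proposition 4.3

On the line through the center of \(\Omega\) in direction \(x_1\), take the points with \(x_1=3/2-0.3h\) and \(x_1=3/2+0.3h\). Let \(z\) and \(y\) be vertices within \(h/10\) of them. Then \(z\sim y\), \(u(z)=0\), \(u(y)\ge h/5\) and \(\operatorname{dist}(z,O_n)\ge h/10\).

Since \(k(1)\le1\), we may assume \(\mathrm{err}\le h/20\). Then \(v(y)-v(z)\ge h/10\), so the edge \(zy\) has slope at least \(k(1)/10\). A path therefore descends from \(z\) to \(O_n\) with all slopes at least \(k(1)/10\). Its length is at least \(h/10\), and all labels are nonnegative. Hence \(v(z)-u(z)\ge k(1)h/100\). ∎

### Proof of Corollary 5.1

When the samples are dense, the chosen \(O_n\) is within Hausdorff distance \(h/10\) of \(O\). Theorem 3.3 gives the upper bound, since \(\alpha\ge1/n\).

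Proposition 4.3 gives \(\mathcal R_n(h)\ge ch\), which is the lower bound when \(h>\alpha/\log^6n\). Otherwise Theorem 4.1 gives \(\mathcal R_n(h)\ge\alpha\ge(h+\alpha)/2\).

Finally, \(\alpha\) decreases in \(h\) and equals \(h\) at the admissible value \(h_*=n^{-1/(d+m)}\). So \(h_*\le\inf_h(h+\alpha)\le2h_*\), and \(d+m=2d-1+2/\gamma\). ∎
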